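# The cost of closure under conditioning for skew-normal variates

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The extended skew-normal family used in graphical models is closed under conditioning, but it lacks the χ² property of the ordinary skew-normal family, namely that every standardized linear form has a $\chi^2_1$ square. This paper determines how far any class of distributions, parametric or not, can have both features. In such a class, non-normality is confined to the isolated vertices and isolated edges of the graph of the inverse scale matrix. An isolated edge can be non-normal if and only if its scale correlation satisfies a Diophantine condition, which holds on a dense set of Lebesgue measure zero and Hausdorff dimension one. For a connected graph with at least three vertices, we also require the property only of the joint distribution and of each variable given the rest. Non-normality then forces the partial correlations of the scale matrix to come from a finite reflection group, and every connected Coxeter diagram of finite type provides an example.

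*Key words:* characterization of normality, closure under conditioning, Diophantine approximation, graphical models, quadratic forms, reflection groups, skew-normal distribution

## 1. Introduction

Work with graphical models involves repeated passage to conditional distributions, so it is convenient to use a class which is closed under this operation. It is also convenient that quadratic forms have χ² distributions whatever the shape parameters may be, since this gives exact probability regions and simple diagnostics. The normal class has both features. We ask which other classes do.

The skew-normal density of Azzalini & Dalla Valle (1996) is

$$2\phi_k(y-\xi;\Omega)\,\Phi\{\alpha^{T}\omega^{-1}(y-\xi)\},\qquad y\in\mathbb R^k, \tag{1}$$

where $\phi_k(\cdot;\Omega)$ is the $N_k(0,\Omega)$ density, $\Phi$ is the standard normal distribution function, and $\omega$ is the diagonal matrix for which $\bar\Omega=\omega^{-1}\Omega\omega^{-1}$ is the associated correlation matrix. Its quadratic forms have the usual χ² distributions, but its conditional distributions are in general not of type (1); see Azzalini & Capitanio (1999, sect. 3.3 and 5.2).

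To build graphical models, Capitanio, Azzalini & Stanghellini (2003) used an extension of (1) with a threshold parameter, also studied by Arnold & Beaver (2000). They described the resulting loss of the χ² distributions as the cost of closure. Later families closed under conditioning, such as that of Arellano-Valle & Azzalini (2006), contain this extension and so incur the same cost.

These facts concern particular families. The χ² distributions persist when the factor $2\Phi(\cdot)$ in (1) is replaced by one plus any odd function bounded by one (Azzalini & Capitanio, 2003; Wang, Boyer & Genton, 2004; Genton & Loperfido, 2005). This leaves an infinite-dimensional set in which to look for a better family. The closest construction known to us is the density $2\phi(y_1)\phi(y_2)\Phi(\lambda y_1y_2)$ of Arnold, Castillo & Sarabia (2002). Its conditionals are skew-normal, but its perturbation is even, and the square of a general linear form is not a scaled $\chi^2_1$. We know of no earlier result deciding whether the cost can be avoided.

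Sometimes it can. If $\Omega$ is the $2\times2$ correlation matrix with off-diagonal term $-1/2$, then

$$\tfrac23\,\phi_2(y;\Omega)\{\Phi(\lambda y_1)+\Phi(\lambda y_2)+\Phi(\lambda y_1+\lambda y_2)\} \tag{2}$$

has the χ² property, and so do all its marginal and conditional distributions. We shall see that, for almost every other value of the correlation, no non-normal bivariate density of any form behaves in this way.

Section 2 reduces the problem to a functional equation. Section 3 solves the bivariate existence problem, where the answer depends on the arithmetic of the correlation (proposition 2). Section 4 deals with general graphs. Proposition 4 describes the largest class which has the χ² property and is closed under conditioning, and propositions 5 and 6 treat two weaker forms of closure. A lemma on products of rotations is proved in the appendix. No smoothness or parametric form is assumed.

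The overall conclusion is that the cost paid by Capitanio *et al.* (2003) is unavoidable except in the simplest graphs. In a class with both features, the variables lying in components of three or more vertices of the graph of $\Omega^{-1}$ are jointly normal and independent of the others.

## 2. The χ² property

### 2.1. Definition and simple properties

We say that a $k$-dimensional variate $Y$ has the *χ² property*, with location $\xi$ and positive definite scale matrix $\Omega$, if

$$\{a^T(Y-\xi)\}^2/(a^T\Omega a)\sim\chi^2_1\qquad\text{for all } a\ne0 .$$

This is equivalent to

$$\operatorname{Re}\mathbb E\exp\{ia^T(Y-\xi)\}=\exp(-\tfrac12a^T\Omega a),\qquad a\in\mathbb R^k, \tag{3}$$

which says that the average of the distributions of $Y-\xi$ and $\xi-Y$ is $N_k(0,\Omega)$. Hence the property holds if and only if $X=\Omega^{-1/2}(Y-\xi)$ has a density

$$\phi_k(x)\{1+h(x)\},\qquad h(-x)=-h(x),\quad |h|\le1, \tag{4}$$

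where $\phi_k$ is the standard normal density. Every even function of $Y-\xi$, and in particular every quadratic form, is then distributed as in the normal case. Equivalences of this kind are given by Azzalini & Regoli (2012, sect. 2.2). Identities involving $h$ are understood almost everywhere.

The property is preserved by affine maps of full row rank, and its parameters are unique. Indeed, if (3) held with two locations $\xi\neq\xi'$, the two left-hand sides would have opposite signs when $a^T(\xi-\xi')=\pi$. In particular, $Y$ is normal if and only if $h=0$.

Let $\mathcal G$ be the graph on $V=\{1,\dots,k\}$ whose edges correspond to the non-zero off-diagonal entries of $\Omega^{-1}$. The graph defined in the same way from $\Omega$ has the same connected components. The words correlation and partial correlation will always refer to the matrix $\Omega$.

### 2.2. Conditional distributions

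For $C\subset V$, we say that the property *survives conditioning on* $Y_C$ if, for almost every $y_C$, the distribution of $(Y_{V\setminus C}\mid Y_C=y_C)$ has the χ² property. Its location and scale matrix may depend on $y_C$ in any way. The requirement is void for $C=\emptyset$ and $C=V$. The next lemma will show that there is in fact no freedom in these parameters.

**Lemma 1**
*Suppose that $N_d(0,I)=c_1P_1+c_2P_2$, where $c_1,c_2>0$ and the distributions $P_1,P_2$ have the χ² property. Then both have location $0$ and scale matrix $I$.*

*Proof.* By taking linear forms, we may assume $d=1$. Let $P_j$ have parameters $(\xi_j,\omega_j^2)$ and characteristic function $F_j$, so that

$$c_1F_1(s)+c_2F_2(s)=e^{-s^2/2},\qquad \operatorname{Re}\{e^{-i\xi_js}F_j(s)\}=e^{-\omega_j^2s^2/2}.$$

Suppose that $\xi_1\ne\xi_2$, and put $s_0=\pi/(\xi_1-\xi_2)$. Multiply the first identity by $e^{-i\xi_2s+s^2/2}$ and take real parts at $s=ns_0$. This gives

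$$(-1)^nc_1q_1^{n^2}+c_2q_2^{n^2}=\cos(n\xi_2s_0),\qquad q_j=\exp\{(1-\omega_j^2)s_0^2/2\}.$$

The right-hand side tends to $1$ along some sequence of even integers tending to infinity. Since $c_1+c_2=1$, this forces $q_1=q_2=1$. Now $n=2$ gives $\cos(\xi_2s_0)=\pm1$, and $n=1$ gives $c_2-c_1=\pm1$, which is impossible.

Hence $\xi_1=\xi_2$, and for all $s$

$$c_1e^{-\omega_1^2s^2/2}+c_2e^{-\omega_2^2s^2/2}=\cos(\xi_1s)e^{-s^2/2}.$$

Positivity of the left-hand side gives $\xi_1=0$. Letting $s\to\infty$ then gives $\omega_1=\omega_2=1$. ∎

Let $u_j$ be the $j$th column of $\Omega^{1/2}$, scaled to unit length. Then $Y_j-\xi_j$ is a positive multiple of $u_j^TX$, and $u_j^Tu_l=\bar\Omega_{jl}$. Write $U_C$ for the span of $\{u_j:j\in C\}$ and $P_C$ for the orthogonal projection on $U_C$, and define

$$R_C=I-2P_C,\qquad h_C(x)=\int h\{P_Cx+(I-P_C)z\}\,\phi_k(z)\,dz .$$

The odd function $h_C$ plays the role of $h$ for the marginal distribution of $Y_C$. We write $R_j$ and $R_{jl}$ when $C$ is $\{j\}$ or $\{j,l\}$.

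**Proposition 1**
*The χ² property survives conditioning on $Y_C$ if and only if*

$$h(x)-h(R_Cx)=2h_C(x). \tag{5}$$

*For (5) it is sufficient that the left-hand side depends only on $P_Cx$.*

*Proof.* Write $x=(s,t)$ with $s\in U_C$ and $t\in U_C^\perp$. Since $h$ is odd, (5) is the same as

$$h(s,t)+h(s,-t)=2h_C(s). \tag{6}$$

If the left-hand side is free of $t$, averaging over $t$ gives (6). This proves the last statement.

Up to an invertible affine map, the conditional distribution has density

$$f_s(t)=\phi(t)\{1+h(s,t)\}/\{1+h_C(s)\},$$

where $\phi$ is the standard normal density on $U_C^\perp$. Under (6) this is of type (4), which proves sufficiency.

To prove necessity, note first that if $|h_C(s)|=1$ then $h(s,\cdot)$ is constant and (6) holds. For almost every other $s$, both $f_s$ and $f_{-s}$ have the χ² property, and

$$\phi(t)=\tfrac12\{1+h_C(s)\}f_s(t)+\tfrac12\{1-h_C(s)\}f_{-s}(-t).$$

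By lemma 1, $f_s(t)+f_s(-t)=2\phi(t)$, which is (6). ∎

If $C\subset B$, averaging over $U_B^\perp$ commutes with $R_C$. Hence (5) is inherited by $h_B$.

We shall take Fourier transforms in the sense of tempered distributions. A bounded odd function whose transform is supported at the origin is a bounded odd polynomial, and therefore vanishes.

## 3. The bivariate case

### 3.1. Admissible correlations

Call $\rho\in(-1,1)$ *admissible* if some non-normal bivariate $Y$ with $\bar\Omega_{12}=\rho$ has the χ² property, and the property survives conditioning on $Y_1$ and on $Y_2$.

**Proposition 2**
*Let $\rho=\cos\theta$ with $0<\theta<\pi$. Then $\rho$ is admissible if and only if*

$$\inf_m\, m|\sin(m\theta/2)|>0\qquad\text{or}\qquad\inf_m\, m|\cos(m\theta/2)|>0, \tag{7}$$

*where $m$ ranges over the positive odd integers. In this case the density can be chosen continuous and positive.*

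*Proof.* Use polar coordinates $(r,\psi)$ in which $u_1$ and $u_2$ have angles $0$ and $\theta$. By (6), the question is whether there is a bounded odd $h\neq0$ such that

$$\begin{aligned}h(r,\psi)+h(r,-\psi)&=2g_1(r\cos\psi),\\ h(r,\psi)+h(r,2\theta-\psi)&=2g_2\{r\cos(\psi-\theta)\}\end{aligned} \tag{8}$$

for some functions $g_1,g_2$, which are then bounded and odd. A bounded solution can be rescaled so that $|h|<1$.

We start with sufficiency. Changing the sign of $Y_2$ replaces $\theta$ by $\pi-\theta$ and exchanges the two conditions in (7). So assume that $m|\sin(m\theta/2)|\ge\kappa$ for all odd $m$, where $0<\kappa\le1$. Below, $K$ denotes constants depending only on $\kappa$.

The function $g(t)=t^{-2}\sin^3(t/3)$ is odd and entire. It satisfies $|g(t)|\le K(1+|t|)^{-2}$ on the real line and $|g(z)|\le Ke^{|\operatorname{Im}z|}$ in the complex plane. Expand

$$g(r\cos\psi)=\sum_{m\text{ odd}}a_m(r)\cos m\psi .$$

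Moving the path in the Fourier integral to $|\operatorname{Im}\psi|=1$ gives $|a_m(r)|\le Ke^{r\sinh1-m}$. Therefore

$$h(r,\psi)=\sum_{m\text{ odd}}a_m(r)\,\frac{\sin\{m(\theta/2-\psi)\}}{\sin(m\theta/2)}$$

converges locally uniformly to a continuous odd function on the plane. It satisfies the first line of (8) with $g_1=g$, so it is not zero. Since $h(r,\theta-\psi)=-h(r,\psi)$, it satisfies the second line with $g_2=-g$. It remains to show that $h$ is bounded.

Fix $r\ge1$, and put $H(\psi)=h(r,\psi)$ and $M=\max|H|$. The identities just noted give $H(\psi)-H(\psi+\theta)=2g(r\cos\psi)$, and so

$$H(\psi)-H(\psi+N\theta)=2\sum_{n=0}^{N-1}g\{r\cos(\psi+n\theta)\}. \tag{9}$$

For $m>2r$ we have $|a_m(r)|\le Ke^{-0.4m}$, so these terms contribute at most $K$ to $|H|$ and to $|H'|$. Bernstein's inequality, applied to the remaining trigonometric polynomial of degree at most $2r$, yields

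$$\max|H'|\le2r(M+K). \tag{10}$$

We now choose $N$ so that $N\theta$ is close to an odd multiple of $\pi$. Put $Q=18r/\kappa$. By Dirichlet's theorem there are coprime $p,q$ with $1\le q\le Q$ and $|q\theta-p\pi|\le\pi/Q$. Thus

$$|n\theta-np\pi/q|\le\pi/Q,\qquad 0\le n\le q. \tag{11}$$

If $p$ is odd, take $N=q$. If $p$ is even, then $q$ is odd and

$$\kappa/q\le|\sin(q\theta/2)|\le\pi/(2Q).$$

In this case the numbers $np\pi/q$, $0\le n<q$, run through all multiples of $2\pi/q$ modulo $2\pi$. Choose $N<q$ so that $Np\pi/q$ is within $\pi/q$ of an odd multiple of $\pi$. In both cases $N\le q$, and the distance of $N\theta$ from an odd multiple of $\pi$ is at most

$$\frac{\pi^2}{2\kappa Q}+\frac{\pi}{Q}\le\frac{9}{\kappa Q}=\frac1{2r}.$$

By (11), the points $n\theta$, $0\le n<q$, lie within $\pi/q$ of distinct multiples of $\pi/q$, modulo $\pi$. An arc of length $1/r$ modulo $\pi$ therefore contains at most $q/(\pi r)+3\le K$ of them. Also $|g(r\cos\psi)|\le K\{1+r\,d(\psi)\}^{-2}$, where $d(\psi)$ is the distance from $\psi$ to $\pi/2+\pi\mathbb Z$. Summing over arcs shows that (9) is bounded in absolute value by $K$, uniformly in $\psi$ and $r$.

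At a point where $|H(\psi)|=M$, we now obtain from (10)

$$2M=|H(\psi)-H(\psi+\pi)|\le K+\frac{\max|H'|}{2r}\le M+K .$$

Hence $M\le K$ for all $r\geq 1$, and $h$ is bounded.

To prove necessity, suppose that both infima in (7) vanish and that $h$ is an odd solution of (8) with $|h|\le1$. Take a smooth function $\eta$ with compact support in $(0,\infty)$. For odd $m$, let $F_m$ be the Schwartz function whose Fourier transform is $\eta(r)\cos m\psi$, and let $\tilde F_m$ be its rotation through $\theta$.

The Laplacian of $\eta(r)\cos m\psi$ has $L^2$ norm $O(m^2)$. As in the Carlson–Beurling inequality, the Cauchy–Schwarz inequality and Plancherel's theorem give

$$\|F_m\|_1\le\|(m^2+|x|^2)^{-1}\|_2\,\|(m^2+|x|^2)F_m\|_2=O(m^{-1})\,O(m^2)=O(m).$$

The function $F_m$ is symmetric about the axis $u_1$. Its marginal $f$ on that axis has transform $\eta(|t|)\operatorname{sgn}t$, which does not depend on $m$. From (8),

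$$\int hF_m=\int g_1f,\qquad\int h\tilde F_m=\int g_2f .$$

Moreover, $F_m-\tilde F_m$ and $F_m+\tilde F_m$ are rotated copies of $F_m$, multiplied by $2\sin(m\theta/2)$ and $2\cos(m\theta/2)$ respectively. Thus, for a constant $K_\eta$ and all odd $m$,

$$\Big|\int(g_1-g_2)f\Big|\le K_\eta\, m|\sin(m\theta/2)|,\qquad\Big|\int(g_1+g_2)f\Big|\le K_\eta\, m|\cos(m\theta/2)| .$$

It follows that $\int g_jf=0$ for every $\eta$. The transform of $g_j$ is odd, so it is supported at the origin, and $g_1=g_2=0$. By (8), $h$ is then invariant under rotation through $2\theta$.

Finally, $\theta/\pi$ is irrational. Otherwise the sines and cosines in (7) would take finitely many values, so that $\sin(m\theta/2)=0=\cos(m'\theta/2)$ for some odd $m,m'$. Then $mm'\theta/\pi$ would be both even and odd. Hence $h$ is invariant under a dense set of rotations, and by continuity in $L^2(\phi_2)$ under all of them. Being odd, it vanishes. ∎

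Equation (9) is the familiar cohomological equation of a circle rotation, and the comparison (11) with a rational rotation is the device underlying the Denjoy–Koksma inequality. The particular requirement here is a bound which is uniform in the radius.

### 3.2. The size of the admissible set

**Corollary 1**
*The set of admissible correlations is dense in $(-1,1)$, has Hausdorff dimension one, and has Lebesgue measure zero.*

*Proof.* The last paragraph of the preceding proof shows that (7) holds when $\theta/\pi$ is rational. It also holds when $\theta/\pi$ is badly approximable, since then $2m|\sin(m\theta/2)|\ge m|\sin m\theta|$ is bounded away from zero. The badly approximable numbers have Hausdorff dimension one (Jarník, 1928).

By ergodicity of the Gauss map, almost every $x$ has pairs of consecutive partial quotients $b_{n+1},b_{n+2}$ which are both arbitrarily large. The denominators of the convergents satisfy $q_n\operatorname{dist}(q_nx,\mathbb Z)<1/b_{n+1}$, and one of $q_n,q_{n+1}$ is odd. Hence $\inf_{m\text{ odd}}m\operatorname{dist}(mx,\mathbb Z)=0$ for almost every $x$. Apply this to $\theta/(2\pi)$ and to $(\pi-\theta)/(2\pi)$. ∎

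## 4. General graphs

### 4.1. Some preliminary results

In the plane, (5) may have non-zero solutions even when the matrices $R_C$ generate a dense group. We show that this cannot happen in higher dimensions. Call a set *thin* if it is a finite union of proper linear subspaces. The following lemma is proved in the appendix.

**Lemma 2**
*Let $k\ge3$, and let $S$ be a finite subset of $SO(k)$ which contains $I$ and generates a dense subgroup. Let $s_0\in O(k)$ have determinant $(-1)^{k-1}$, and let $E$ be thin. Then there are $s_1,\dots,s_n\in S$ and a unit vector $a$ such that:*

(i) *$w=s_n\cdots s_1s_0$ has infinite order and $wa=a$;*

(ii) *none of the points $a_0=a$ and $a_t=s_{t-1}\cdots s_0a$, $1\le t\le n$, belongs to $E$.*

**Proposition 3**
*Let $k\ge3$, let $\mathcal C$ be a collection of proper subsets of $V$, and let $\Gamma$ be the group generated by $\{R_C:C\in\mathcal C\}$. If $\Gamma\cup(-\Gamma)$ is dense in $O(k)$, then every bounded odd $h$ satisfying (5) for all $C\in\mathcal C$ is zero.*

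*Proof.* The function $h-h\circ R_C$ is constant along $U_C^\perp$, so its Fourier transform is supported in $U_C$. That is,

$$\hat h\circ R_C=\hat h\quad\text{outside }U_C. \tag{12}$$

For a smooth $\eta$ with compact support in $(0,\infty)$, define a generalized function $T$ on the unit sphere by letting $T(f)$ be the value of $\hat h$ on $\eta(|\zeta|)f(\zeta/|\zeta|)$. Then $T$ is odd and satisfies (12). It suffices to prove that $T=0$ for every $\eta$, since then $\hat h$ is supported at the origin.

Iterating (12) shows that, for each $\gamma\in\Gamma$, there is a thin set $E_\gamma$ outside which $T\circ\gamma=T$. The closure of $\Gamma$ has index at most two in $O(k)$. Hence $\Gamma_0=\Gamma\cap SO(k)$ is dense in $SO(k)$. Having finite index in $\Gamma$, it has a finite generating set $S$, which we take to contain $I$. The group $\Gamma$ also contains an element $s_0$ of determinant $(-1)^{k-1}$: for odd $k$ take $I$, and for even $k$ use $\det(-\gamma)=\det\gamma$.

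*Step 1: one infinitesimal rotation annihilates $T$ on an open set.* Apply lemma 2, with $E$ the union of the sets $E_s$ for $s\in S\cup\{s_0\}$. By (ii), $T\circ s_t=T$ near $a_t$ for each $t$. Hence $T\circ w=T$ on an open spherical cap $D$ centred at $a$.

The matrices $\gamma\in O(k)$ which fix $a$ and satisfy $T\circ\gamma=T$ on $D$ form a compact group, which is infinite by (i). It therefore contains a one-parameter subgroup $\exp(tA)$, with $A\ne0$ skew-symmetric. Writing $L_A$ for differentiation along the vector field $\zeta\mapsto A\zeta$, we have $L_AT=0$ on $D$.

*Step 2: $T$ is constant on an open set.* If $\gamma\in\Gamma_0$ and $\gamma a\in D$, then

$$L_{\gamma^{-1}A\gamma}T=0\quad\text{on }(\gamma^{-1}D)\setminus E_\gamma,$$

and $\gamma^{-1}D$ is a neighbourhood of $a$.

The vectors $\gamma^{-1}A\gamma a$ so obtained span $a^\perp$. If not, some unit vector $b\perp a$ would satisfy $(\gamma b)^TA(\gamma a)=0$ for all these $\gamma$. By density this identity would hold near $I$ in $SO(k)$, and by analyticity on all of $SO(k)$. Since $SO(k)$ is transitive on orthonormal pairs for $k\ge3$, we would have $A=0$.

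Finitely many of these vector fields therefore span the tangent space at every point near $a$. Choose a small cap $D'$ near $a$, contained in the corresponding sets $\gamma^{-1}D$ and disjoint from the corresponding thin sets. All first derivatives of $T$ vanish on $D'$, so $T$ equals a constant $c$ there.

*Step 3: $T$ vanishes.* Since $T$ is odd, it equals $-c$ on $-D'$. Choose $\gamma\in\Gamma_0$ such that $D'\cap\gamma^{-1}(-D')$ is not empty. On this open set, outside $E_\gamma$, we have $c=T=T\circ\gamma=-c$. Thus $c=0$, and the support of $T$ is not the whole sphere.

The support is invariant under each $R_C$. Outside $U_C$ this follows from (12). On $U_C$ it holds because $R_C=-I$ there and $T$ is odd. Every orbit of $\Gamma$ is dense in the sphere, so the support, being closed and proper, is empty. ∎

To verify density we use the theorem of Eaton & Perlman (1977): an infinite irreducible group generated by reflections is dense in the orthogonal group.

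For irreducibility, note that a subspace invariant under the reflection $I-2uu^T$ either contains $u$ or is orthogonal to it. Hence the reflections in the vectors of a basis act irreducibly whenever the graph of their Gram matrix is connected.

**Lemma 3**
*If $B$ is a component of $\mathcal G$ with at least three vertices, then the matrices $R_j$ and $R_{jl}$, for $j,l\in B$, generate a dense subgroup of the orthogonal group of $U_B$.*

*Proof.* The group is generated by the reflections $R_j$ and $R_jR_{jl}$, and it is irreducible on $U_B$. We need only show that it is infinite.

Choose three vertices of $B$, say $1,2,3$, which induce a connected subgraph of the graph of $\Omega$. In the span of $u_1,u_2,u_3$, let $u_1^*,u_2^*,u_3^*$ be the dual basis. On this space $-R_i$ is the half-turn about $u_i$, and $R_{jl}$ is the half-turn about $u_i^*$, where $\{i,j,l\}=\{1,2,3\}$.

If the group were finite, these six half-turns would generate a finite irreducible subgroup of $SO(3)$. This must be the tetrahedral, octahedral or icosahedral group, and each of these has at most three axes of even order greater than two.

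If $u_j^Tu_l\ne0$, the product of the half-turns about $u_j$ and $u_l$ is a rotation about $u_i^*$ which is neither the identity nor a half-turn. Then $u_i^*$ is an axis of even order greater than two. The same holds with the two bases exchanged.

The two Gram matrices are inverse to each other, so both have connected graphs. We thus obtain at least two such axes from each basis. These four axes are distinct, since $u_j\perp u_i^*$ for $j\ne i$, and $u_i$ could be parallel to $u_i^*$ only if it were orthogonal to the other two $u_j$. This is a contradiction. ∎

### 4.2. Closure under conditioning

**Proposition 4**
*Let $Y$ have the χ² property with scale matrix $\Omega$. The following conditions are equivalent:*

(a) *the property survives conditioning on $Y_C$ for every $C$;*

(b) *it survives conditioning on $Y_C$ whenever $|C|\le2$;*

(c) *$h=\sum_Bh_B$, where the sum is over the components of $\mathcal G$ with at most two vertices, and for each component $B$ with two vertices the χ² property of $Y_B$ survives conditioning on either variable.*

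*A non-normal variate with scale matrix $\Omega$ satisfying these conditions exists if and only if $\mathcal G$ has an isolated vertex, or a component with two vertices whose correlation satisfies (7).*

*Proof.* Clearly (a) implies (b). Assume (b). The spaces $U_B$ belonging to different components are mutually orthogonal. Each $h_B$ satisfies (5) for all $C\subset B$ with $|C|\le2$. If $|B|\ge3$, then lemma 3 and proposition 3, applied in $U_B$, give $h_B=0$.

Put $h^*=h-\sum_Bh_B$, summing over all components. Let $C\subset B$ with $|C|\le2$. Then

$$h-h\circ R_C=2h_C=h_B-h_B\circ R_C,$$

and $R_C$ leaves the other terms of the sum unchanged. Hence $h^*\circ R_C=h^*$.

It follows that $h^*\circ R_B=h^*$ for every component $B$. This is immediate if $|B|\le2$. Otherwise it follows from lemma 3, since $O(k)$ acts continuously on $L^2(\phi_k)$. The product of the matrices $R_B$ is $-I$, so $h^*$ is both even and odd. Thus $h^*=0$, which proves (c).

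Assume (c), and take any $C$. On $U_B$ the matrix $R_C$ acts as $R_{C\cap B}$. Hence each $h_B-h_B\circ R_C$ depends only on $P_Cx$, and (a) follows from proposition 1.

The last statement follows from (c) and proposition 2, since an isolated vertex can carry any odd $h_B$ bounded by one. ∎

The distributions satisfying (a) form a class closed under marginalization, because (5) is inherited by $h_B$. The class is also closed under conditioning, for almost every conditioning value, by Fubini's theorem. It contains every class which is closed under conditioning and whose members have the χ² property.

By (c), the variables in components with three or more vertices are jointly normal and independent of the others. The remaining exceptions disappear if the class is also closed under linear transformations, as the extended skew-normal class is.

**Corollary 2**
*If a class of distributions with the χ² property is closed under conditioning and under non-singular linear transformations, then all its members of dimension at least two are normal.*

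*Proof.* A linear transformation can produce any scale matrix. For $k\ge3$ choose one with a connected graph. For $k=2$ choose one whose correlation is not admissible, which is possible by corollary 1. Then apply proposition 4. ∎

### 4.3. Weaker forms of closure

One might require the property only after conditioning on a single variable. Alternatively, one might require it only for each variable given all the others, as in nodewise regression. Either relaxation admits non-normal distributions on connected graphs of every size. We first settle the case of a finite group.

Given a collection $\mathcal C$ of subsets of $V$, call two vectors *linked* if one is obtained from the other by a sequence of moves

$$b\mapsto R_Cb,\qquad C\in\mathcal C,\quad b\notin U_C .$$

This is an equivalence relation, and it is preserved by a change of sign.

**Proposition 5**
*Suppose that the group $\Gamma$ generated by $\{R_C:C\in\mathcal C\}$ is finite. There is a non-normal variate with scale matrix $\Omega$, whose χ² property survives conditioning on $Y_C$ for all $C\in\mathcal C$, if and only if some vector $a$ is not linked to $-a$. Its density can then be taken to be a finite mixture of densities (1).*

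*Proof.* For sufficiency, let $\mathcal O$ be the finite set of vectors linked to $a$, and put

$$h(x)=\frac1{|\mathcal O|}\sum_{b\in\mathcal O}\{2\Phi(b^Tx)-1\}. \tag{13}$$

The corresponding density of $Y$ is a mixture of densities (1). The matrix $R_C$ permutes $\mathcal O\setminus U_C$, so only the terms with $b\in U_C$ contribute to $h-h\circ R_C$. These depend only on $P_Cx$, and proposition 1 applies.

The vectors of $\mathcal O$ have equal length and $\mathcal O\cap(-\mathcal O)=\emptyset$, so no two are parallel. The Fourier transforms of the terms in (13) have the distinct lines $\mathbb Rb$ as their supports. Hence $h\ne0$.

For necessity, suppose that every vector is linked to its negative and that $h\ne0$ is a solution. Among the non-zero points of the support of $\hat h$, choose $a$ whose stabilizer in the finite group $\Gamma\cup(-\Gamma)$ has least order. Let $L$ be the subspace fixed by this stabilizer. The stabilizer of any point near $a$ is contained in that of $a$. By minimality, the support of $\hat h$ near $a$ therefore lies in $L$.

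Applying (12) along the moves from $a$ to $-a$ gives $\gamma\in\Gamma$ with $\gamma a=-a$ and $\hat h\circ\gamma=\hat h$ near $a$. Thus $-\gamma$ fixes $L$ pointwise, and $\hat h\circ(-\gamma)=-\hat h$ near $a$.

Multiply $\hat h$ by a smooth cut-off function of small support, radial about $a$ and equal to one near $a$. The product is the transform of a bounded smooth function $h_1\ne0$ satisfying $h_1\circ(-\gamma)=-h_1$.

This transform has compact support in $L$, so it is annihilated by a power of $v^T\zeta$ for each $v\perp L$. Hence $h_1$ is a polynomial along every such direction and, being bounded, is constant along $L^\perp$. This gives $h_1\circ(-\gamma)=h_1$, a contradiction. ∎

Let $v_j$ be the $j$th column of $\Omega^{-1/2}$, scaled to unit length. Then $-v_j^Tv_l$ is the partial correlation of the pair $(j,l)$, and

$$R_j=I-2u_ju_j^T,\qquad R_{V\setminus\{j\}}=-(I-2v_jv_j^T).$$

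For the facts on finite reflection groups used below, see Humphreys (1990, ch. 1, 2 and sect. 6.4).

**Proposition 6**
*Let $\mathcal G$ be connected, with $k\ge3$. Consider either of the following cases:*

(i) *$\mathcal C$ consists of the sets $\{j\}$, and $z_j=u_j$;*

(ii) *$\mathcal C$ consists of the sets $V\setminus\{j\}$, and $z_j=v_j$.*

*If $Y$ is not normal and its χ² property survives conditioning on $Y_C$ for all $C\in\mathcal C$, then the reflections $I-2z_jz_j^T$ generate a finite group. In particular, for $j\ne l$,*

$$|z_j^Tz_l|\in\{0,\ \cos(2\pi/5),\ 1/2,\ 1/\sqrt2,\ \cos(\pi/5)\}. \tag{14}$$

*Conversely, such a variate exists whenever $z_j^Tz_l=-\cos(\pi/m_{jl})$ for all $j\ne l$, with integers $m_{jl}\ge2$.*

*Proof.* The group $W$ generated by the reflections is irreducible, and $\Gamma\cup(-\Gamma)=W\cup(-W)$. If $W$ were infinite it would be dense in $O(k)$, and $Y$ would be normal by proposition 3. In a finite irreducible reflection group of rank at least three, the product of two reflections has order at most five. This gives (14).

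Under the last hypothesis, positive definiteness of the Gram matrix implies that $W$ is finite, with the $z_j$ as simple roots. The reflection $I-2z_jz_j^T$ changes the sign of $z_j$ and permutes the other positive roots. We check the criterion of proposition 5.

In case (i), a move takes a positive root to a positive root. Hence $z_1$ is not linked to $-z_1$.

In case (ii), let $\epsilon(b)$ be the product of the signs of $z^Tb$ over the positive roots $z$ which are not orthogonal to $b$. Choose $a$ for which the number of factors is odd. This holds either for a point on no reflecting hyperplane, or for a point on exactly one.

The number of factors is the same for every $b$ linked to $a$, so $\epsilon(-b)=-\epsilon(b)$ for these vectors. If $z_j^Tb\ne0$, reflection in $z_j$ also changes the sign of $\epsilon$. A move combines these two operations and therefore preserves $\epsilon$. Hence $a$ is not linked to $-a$. ∎

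Propositions 5 and 6 together give a necessary and sufficient condition for existence in both cases. For each $k\ge3$, only finitely many correlation matrices with connected graph can occur.

For instance, take the path on $k\geq3$ vertices with all adjacent partial correlations equal to $1/2$. It carries a non-normal mixture of skew-normal densities in which each variable has the χ² property given the rest. By proposition 4, the property must fail after conditioning on some set of one or two variables. The density (2) is the case of (13) given by the three positive roots $u_1$, $u_2$ and $u_1+u_2$, multiplied by $\lambda$.

## References

Alperin, R. C. (1987). An elementary account of Selberg's lemma. *Enseign. Math.* **33**, 269–273.

Arellano-Valle, R. B. & Azzalini, A. (2006). On the unification of families of skew-normal distributions. *Scand. J. Statist.* **33**, 561–574.

Arnold, B. C. & Beaver, R. J. (2000). Hidden truncation models. *Sankhyā Ser. A* **62**, 22–35.

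Arnold, B. C., Castillo, E. & Sarabia, J. M. (2002). Conditionally specified multivariate skewed distributions. *Sankhyā Ser. A* **64**, 206–226.

Azzalini, A. & Capitanio, A. (1999). Statistical applications of the multivariate skew-normal distribution. *J. Roy. Statist. Soc. Ser. B* **61**, 579–602. Section numbers refer to the full version, arXiv:0911.2093.

Azzalini, A. & Capitanio, A. (2003). Distributions generated by perturbation of symmetry with emphasis on a multivariate skew *t*-distribution. *J. Roy. Statist. Soc. Ser. B* **65**, 367–389.

Azzalini, A. & Dalla Valle, A. (1996). The multivariate skew-normal distribution. *Biometrika* **83**, 715–726.

Azzalini, A. & Regoli, G. (2012). Some properties of skew-symmetric distributions. *Ann. Inst. Statist. Math.* **64**, 857–879. arXiv:1012.4710.

Borda, B. (2021). Berry–Esseen smoothing inequality for the Wasserstein metric on compact Lie groups. *J. Fourier Anal. Appl.* **27**. arXiv:2005.04925.

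Capitanio, A., Azzalini, A. & Stanghellini, E. (2003). Graphical models for skew-normal variates. *Scand. J. Statist.* **30**, 129–144.

Eaton, M. L. & Perlman, M. (1977). Generating O(n) with reflections. *Pacific J. Math.* **73**, 73–80.

Genton, M. G. & Loperfido, N. (2005). Generalized skew-elliptical distributions and their quadratic forms. *Ann. Inst. Statist. Math.* **57**, 389–401.

Humphreys, J. E. (1990). *Reflection groups and Coxeter groups*. Cambridge University Press, Cambridge.

Jarník, V. (1928). Zur metrischen Theorie der diophantischen Approximationen. *Prace Mat.-Fiz.* **36**, 91–106.

Varjú, P. P. (2013). Random walks in compact groups. *Doc. Math.* **18**, 1137–1175.

Wang, J., Boyer, J. & Genton, M. G. (2004). A skew-symmetric representation of multivariate distributions. *Statist. Sinica* **14**, 1259–1270.

## Appendix

### Proof of lemma 2

We choose $s_1,\dots,s_n$ independently and uniformly from $S$, and use three known facts.

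First, $SO(k)$ is compact, connected and semisimple for $k\ge3$. The set $S$ contains $I$ and generates a dense subgroup, so it lies in no coset of a proper closed subgroup. The distribution of $s_l\cdots s_1$ therefore converges weakly to Haar measure $\mu$. Corollary 2 of Borda (2021), which rests on Varjú (2013), then gives

$$\Big|\mathbb Ef(s_l\cdots s_1)-\int f\,d\mu\Big|\le K\operatorname{Lip}(f)\exp(-cl^{1/3}) \tag{15}$$

for every Lipschitz function $f$, where $K,c>0$ depend only on $k$ and $S$.

Second, by Selberg's lemma (see Alperin, 1987), a finitely generated group of real matrices has a torsion-free normal subgroup of finite index. Hence there is an integer $M\geq1$ such that $\gamma^M=I$ for every element $\gamma$ of finite order in the group generated by $S$ and $s_0$.

Third, if $p$ is real analytic and not identically zero on a compact connected analytic manifold, then $\{|p|<\varepsilon\}$ has volume $O(\varepsilon^{1/d})$ for some integer $d\geq1$. Indeed, by the Weierstrass preparation theorem, $p$ is locally a non-vanishing factor times a monic polynomial in one suitably chosen coordinate. The estimate follows from Fubini's theorem and compactness.

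Let $O^*$ be the component of $O(k)$ with determinant $(-1)^{k-1}$. Every element of $O^*$ has eigenvalue one. Write $E$ as a union of proper non-zero subspaces with basis matrices $B_1,\dots,B_m$, enlarging $E$ if necessary. Using the Frobenius norm, define the polynomial

$$p(\gamma)=\|\gamma^M-I\|^2\prod_{i=1}^m\det\{B_i^T(\gamma-I)^T(\gamma-I)B_i\}.$$

It vanishes exactly when $\gamma^M=I$ or $\gamma$ fixes a non-zero vector of $E$.

The first factor is not identically zero on $O^*$, since $O^*$ contains elements of infinite order for $k\ge3$. The other factors do not vanish at $2bb^T-I\in O^*$, where $b$ is a unit vector outside $E$. Since $O^*$ is connected, $p$ is not identically zero on it.

Consider the cyclic shifts

$$w_0=s_n\cdots s_1s_0,\qquad w_t=(s_{t-1}\cdots s_1)\,s_0\,(s_n\cdots s_t),\quad1\le t\le n .$$

Each contains a block of $l\ge n/2$ consecutive random factors. Conditionally on the other factors, $w_t=A\gamma A'$, where $A,A'$ are fixed orthogonal matrices and $\gamma$ is distributed as $s_l\cdots s_1$. The map $\gamma\mapsto A\gamma A'$ is an isometry carrying $\mu$ to the invariant probability measure on $O^*$.

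Apply (15) to $f(\gamma)=\max\{0,\,1-|p(A\gamma A')|/\varepsilon\}$. This gives, uniformly in $t$,

$$\mathbb P\{p(w_t)=0\}\le K'\varepsilon^{1/d}+K'\varepsilon^{-1}\exp\{-c(n/2)^{1/3}\}.$$

With $\varepsilon=n^{-2d}$, the sum of these probabilities over $0\le t\le n$ tends to zero. For large $n$ there is therefore a choice of $s_1,\dots,s_n$ such that $p(w_t)\ne0$ for all $t$.

For this choice, $w=w_0$ satisfies $w^M\ne I$, so it has infinite order. Since $w\in O^*$, it fixes a unit vector $a$. The point $a_t$ is fixed by $w_t$, and so it does not belong to $E$. ∎
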